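# A Short Proof of Strong Consistency for Constrained Maximum Likelihood Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset and Wets proved strong consistency of penalized maximum likelihood estimators over closed classes of nonnegative upper semicontinuous functions under the hypo-distance. They assume vanishing penalties and a local upper integrability bound. For fixed constraints, they also require a candidate with finite expected log-likelihood. For converging constraints, they require a local lower integrability bound and that hypo-convergence imply pointwise convergence. We give a short proof under the same assumptions. Lusin's theorem bounds all log-likelihoods near a given one by a single integrable function. One finite cover then yields existence of optimal solutions of the limiting problem and both halves of the convergence of near-optimal sets. The argument needs neither epi-convergence nor a functional law of large numbers, and the tolerances that recover the whole solution set are nonrandom.

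**Keywords:** density estimation, constrained maximum likelihood, strong consistency, hypo-distance, sieves, Lusin's theorem.

## 1 Introduction

Constraints on a density often exclude the one that generated the data, and the best admissible approximation need not be unique. Consistency is then a statement about sets of solutions. Given iid random vectors $X^1,X^2,\dots$, Royset and Wets [11] study the estimators

$$
\hat f^n\in\varepsilon^n\text{-}\operatorname{argmin}_{f\in F^n}\Big\{-\frac1n\sum_{j=1}^n\log f(X^j)+r^n(f)\Big\},
$$

where $F^n$ is a class of upper semicontinuous (usc) functions and $r^n$ is a vanishing penalty. Their main result has two conclusions. If $\varepsilon^n\to0$, every cluster point of the estimators maximizes the expected log-likelihood over the limiting class. For suitable $\varepsilon^n\to0$, every such maximizer is also a limit of estimators. The result is given for fixed constraints in [11, Theorem 3.4] and for converging constraints in [11, Theorem 3.6], under the integrability and convergence assumptions recalled in Subsection 2.2.

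The proof in [11] establishes almost sure epi-convergence of the criterion functions. It uses a law of large numbers for random lower semicontinuous functions, as developed in [1, 7, 9]. That law involves the measurability of infima, an extended Fatou lemma, and a countable dense subset of an epigraph. Further results convert epi-convergence into convergence of near-optimal sets, and converging constraints call for a second application of the law. The later version [12], which covers general losses, also rests on this law. Other routes to epi-convergence use Pasch–Hausdorff envelopes or Fatou lemmas for weakly converging measures; see [5] and its references.

We prove both theorems of [11] together, using two observations. First, by Lusin's theorem, a candidate $f$ is continuous on a compact set $K$ of nearly full probability. Every $g$ sufficiently close to $f$ in the hypo-distance satisfies $g\le f+\delta$ on $K$, and the assumed integrable bound takes care of the complement. This produces an explicit majorant for the log-likelihoods near $f$. Second, a single finite cover by such neighborhoods serves every part of the theorem. It shows that maximizers exist, excludes poor candidates, bounds the optimal sample value, and supplies a finite net of the maximizers. At each level of accuracy, only finitely many ordinary sample averages have to be controlled.

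The closest precursor is Wald's proof [15], from which we take the idea of a finite cover with one-sided bounds; see also [14, Theorem 5.14] and the recent extension [13]. Wald's argument gives the first conclusion for fixed constraints and is already short. In that case our saving is modest: we avoid his suprema over shrinking neighborhoods, along with their measurability and convergence. The larger saving is that the second conclusion and the converging constraints come from the same cover. Slowly vanishing tolerances are an established way to recover a whole solution set [2, 3], and we select them by a standard Borel–Cantelli argument. We have not found elsewhere the present use of Lusin's theorem or the resulting proof of the full theorem.

The argument also gives nonrandom tolerances. In [11], they come from a deterministic result applied to each sample path, and so may depend on the path.

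Section 2 fixes the setting and assumptions. Section 3 proves the theorem, and Section 4 records two extensions. The appendix verifies the two standard properties of the hypo-distance that we use.

## 2 Framework

For sets $C^n$ in a metric space, $\operatorname{OutLim}C^n$ consists of the cluster points, and $\operatorname{InnLim}C^n$ of the limits, of sequences with $c^n\in C^n$. We write $C^n\to C$ when both equal $C$. We set $\log0=-\infty$ and $\log\infty=\infty$.

### 2.1 The Space of Upper Semicontinuous Functions

Let $S\subset\mathbb R^d$ be closed, with $0\in S$. Fix a norm on $\mathbb R^d$ and equip $S\times\mathbb R$ with $\|(x,t)\|:=\max\{\|x\|,|t|\}$. For a usc function $f:S\to[0,\infty]$, let

$$
\operatorname{hypo}f:=\{(x,t)\in S\times\mathbb R: t\le f(x)\},\qquad D_f(z):=\operatorname{dist}(z,\operatorname{hypo}f).
$$

The *hypo-distance* is

$$
d\!l(f,g):=\int_0^\infty d\!l_\rho(f,g)e^{-\rho}\,d\rho,\qquad d\!l_\rho(f,g):=\max_{z\in S\times\mathbb R,\ \|z\|\le\rho}|D_f(z)-D_g(z)|.
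$$

It metrizes hypo-convergence [10, Theorem 7.58], and $f^n\to f$ always refers to this metric. Throughout, $F$ is a nonempty closed set of such functions, and neighborhoods are taken in $F$. Members of $F$ need not integrate to one.

**2.1 Proposition** (properties of the hypo-distance)

*(i) The space $(F,d\!l)$ is compact.*

*(ii) If $f^n\to f$ in $F$ and $x^n\to x$ in $S$, then $\limsup f^n(x^n)\le f(x)$.*

**Proof.** See the appendix. □

### 2.2 Estimators

Let $X^1,X^2,\dots$ be iid with values in $S$. In [11] they have a density $f^0$, but any common distribution will do. For a measurable function $u$ on $S$, write

$$
E[u]:=E[u(X^1)],\qquad E^n[u]:=\frac1n\sum_{j=1}^nu(X^j).
$$

Integrability refers to the distribution of $X^1$. As in [11], $E[u]=\infty$ whenever the positive part of $u$ is not integrable.

We are given nonempty closed sets $F^0,F^n\subset F$ with $F^n\to F^0$, and penalties $r^n:F\to[0,\infty)$ that hypo-converge to zero. Since the penalties are nonnegative, this means that $r^n(f^n)\to0$ for every convergent sequence $f^n$ in $F$. The solution sets of interest are

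$$
A^n(\varepsilon):=\varepsilon\text{-}\operatorname{argmin}_{f\in F^n}\big\{-E^n[\log f]+r^n(f)\big\},\qquad A^0:=\operatorname{argmin}_{f\in F^0}\big\{-E[\log f]\big\},
$$

where $\varepsilon$-argmin collects the points whose value is at most the infimum plus $\varepsilon$.

We assume the following upper bound.

**(A)** Every $f\in F$ has a closed neighborhood $G$ with $E[\sup_{g\in G}\log g]<\infty$.

We also assume one of two alternatives.

**(B1)** *Fixed constraints.* $F^n=F^0=F$ for all $n$, and $E[\log f]>-\infty$ for some $f\in F$.

**(B2)** *Converging constraints.* Every $f\in F$ has a closed neighborhood $G$ with $E[\inf_{g\in G}\log g]>-\infty$, and convergence in $F$ implies pointwise convergence on $S$.

The expectations are well defined: the supremum in (A) is usc by Proposition 2.1, and the infimum in (B2) is an infimum of usc functions. Finitely many of the neighborhoods in (A) cover $F$. Hence, almost surely, $g(X^j)<\infty$ for all $g\in F$ and all $j$, and the expression $\infty-\infty$ does not arise in $E^n[\log g]$.

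## 3 Strong Consistency

Apart from elementary integration theory and the Borel–Cantelli lemma, we use two textbook results.

- *The strong law of large numbers* [4]: if $u$ is integrable, then $E^n[u]\to E[u]$ almost surely.
- *Lusin's theorem* [8, Theorem 17.12]: given a Borel probability on $S$, an almost surely finite Borel function $f$, and $\eta>0$, there is a compact $K\subset S$ of probability at least $1-\eta$ such that the restriction of $f$ to $K$ is finite and continuous.

### 3.1 Majorants and Minorants

**3.1 Lemma** (local majorant) *Suppose that (A) holds, $f\in F$, and $E[\log f]<c\le\infty$. Then there are a neighborhood $V$ of $f$ and an integrable function $u$ such that $E[u]<c$ and $\log g\le u$ on $S$ for all $g\in V$.*

**Proof.** With $G$ as in (A), the function $h:=\max\{0,\sup_{g\in G}\log g\}$ is integrable. For $\delta\in(0,1]$,

$$
\log\delta\le\log(f+\delta)\le h+\log2 .
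$$

Thus $f$ is almost surely finite and $\log(f+\delta)$ is integrable. By monotone convergence, we can fix $\delta$ with $E[\log(f+\delta)]<c$. Lusin's theorem provides a compact set $K$ on which $f$ is finite and continuous, with probability so close to one that

$$
u:=\begin{cases}\log(f+\delta)&\text{on }K,\\ h&\text{on }S\setminus K\end{cases}
$$

still satisfies $E[u]<c$.

Every $g$ in some neighborhood $V\subset G$ of $f$ satisfies $g\le f+\delta$ on $K$. Otherwise, there would be $g^n\to f$ and $x^n\in K$ with $g^n(x^n)>f(x^n)+\delta$. Along a subsequence, $x^n\to x\in K$ and $f(x^n)\to f(x)<\infty$, which contradicts Proposition 2.1(ii). Therefore $\log g\le u$ on $S$ for all $g\in V$. □

**3.2 Lemma** (minorant along a sequence) *Suppose that (A) and either (B1) or (B2) hold, $f\in F^0$, and $-\infty<c<E[\log f]$. Then there are $g^n\in F^n$ with $g^n\to f$ and an integrable function $v$ such that $E[v]>c$ and $\log g^n\ge v$ on $S$ for all large $n$.*

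**Proof.** Under (B1), take $g^n=f$ and $v=\log f$.

Under (B2), choose $g^n\in F^n$ with $g^n\to f$, which is possible because $F^n\to F^0$. The functions $v^N:=\inf_{n\ge N}\log g^n$ increase pointwise to $\log f$. For large $N$, they lie between the integrable functions $\inf_{g\in G}\log g$ and $\log f$, with $G$ as in (B2). By monotone convergence, $v=v^N$ works for large $N$. □

### 3.2 Main Result

Under (B1), the next theorem gives [11, Theorem 3.4]. Under (B2), it gives [11, Theorem 3.6].

**3.3 Theorem** (consistency) *In the setting of Subsection 2.2, suppose that (A) and either (B1) or (B2) hold. Then $A^0$ is nonempty and closed, and:*

*(i) Almost surely, for every nonnegative sequence $\varepsilon^n\to0$,*

$$
\operatorname{OutLim}A^n(\varepsilon^n)\subset A^0 .
$$

*(ii) There is a nonrandom positive sequence $\varepsilon^n\to0$ such that*

$$
A^n(\varepsilon^n)\to A^0\quad\text{almost surely.}
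$$

**Proof.** Let $m:=\sup_{f\in F^0}E[\log f]$, which exceeds $-\infty$ under either alternative. Let $\Lambda^n(g):=E^n[\log g]-r^n(g)$, so that

$$
A^n(\varepsilon)=\{g\in F^n:\Lambda^n(g)\ge\sup\nolimits_{F^n}\Lambda^n-\varepsilon\}.
$$

Fix a positive integer $k$.

*Step 1: A finite cover.* Apply Lemma 3.1 at each $f\in F^0$, with $c=m$ if $f\notin A^0$ and $c=m+1/k$ if $f\in A^0$. This is legitimate because $E[\log f]<\infty$ by (A). We obtain functions $u_f$ and neighborhoods $V_f$, which we take to be open and of diameter at most $1/k$. If $f\notin A^0$, then $E[\log g]\le E[u_f]<m$ for all $g\in V_f$, so $V_f$ misses $A^0$. In particular, $A^0$ is closed.

Choose a finite set $T\subset F^0$ such that the sets $V_f$, $f\in T$, cover $F^0$. Put $T^+:=T\cap A^0$ and $T^-:=T\setminus A^0$. The set $T^+$ is nonempty, since otherwise $m\le\max_{f\in T}E[u_f]<m$. Thus $A^0\ne\emptyset$, $m$ is finite, and the sets $V_f$, $f\in T^+$, cover $A^0$.

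Choose $\gamma_k\in(0,1/k]$ with $E[u_f]<m-2\gamma_k$ for all $f\in T^-$. For each $f\in T^+$, Lemma 3.2 with $c=m-\gamma_k$ supplies $g_f^n\in F^n$ and $v_f$. There is a nonrandom $N_k$ such that, for $n\ge N_k$,

$$
F^n\subset\bigcup_{f\in T}V_f,\qquad\text{and}\qquad g_f^n\in V_f,\quad\log g_f^n\ge v_f\quad\text{for }f\in T^+. \tag{1}
$$

Indeed, if the first inclusion failed infinitely often, compactness would give a point of $\operatorname{OutLim}F^n=F^0$ outside this open union.

*Step 2: Finitely many averages.* Call an index $n\ge N_k$ *$k$-good* if

$$
\begin{aligned}
E^n[u_f]&<m-2\gamma_k&&\text{for }f\in T^-,\\
E^n[u_f]&<m+1/k&&\text{for }f\in T^+,\\
E^n[v_f]-r^n(g_f^n)&>m-\gamma_k&&\text{for }f\in T^+.
\end{aligned}\tag{2}
$$

Since $r^n(g_f^n)\to0$, the strong law shows that, almost surely, all large $n$ are $k$-good.

Let $n$ be $k$-good. By (1), (2), and $r^n\ge0$,

$$
\Lambda^n<m-2\gamma_k\ \text{ on }\bigcup_{f\in T^-}V_f,\qquad \sup\nolimits_{F^n}\Lambda^n\le m+1/k,\qquad \Lambda^n(g_f^n)>m-\gamma_k\ \text{ for }f\in T^+.
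$$

By the third inequality, every $g\in A^n(\gamma_k)$ has $\Lambda^n(g)>m-2\gamma_k$. The first then places $g$ in some $V_f$ with $f\in T^+$. The second and third show that $g_f^n\in A^n(2/k)$ for every $f\in T^+$. The sets $V_f$, $f\in T^+$, cover $A^0$, have diameter at most $1/k$, and contain both $f$ and $g_f^n$. Hence

$$
\sup_{g\in A^n(\gamma_k)}\operatorname{dist}(g,A^0)\le\frac1k,\qquad\sup_{f\in A^0}\operatorname{dist}\big(f,A^n(2/k)\big)\le\frac1k. \tag{3}
$$

*Step 3: The two conclusions.* Almost surely, for every $k$, all large $n$ are $k$-good. Any sequence $\varepsilon^n\to0$ is eventually at most $\gamma_k$. By the first bound in (3), every point of $\operatorname{OutLim}A^n(\varepsilon^n)$ is therefore within $1/k$ of $A^0$, for every $k$. Since $A^0$ is closed, (i) follows.

For (ii), choose nonrandom indices $n_1<n_2<\cdots$ with

$$
\operatorname{Prob}\{\text{some }n\ge n_k\text{ is not }k\text{-good}\}\le2^{-k}.
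$$

Set $\varepsilon^n:=2/k$ for $n_k\le n<n_{k+1}$, and $\varepsilon^n:=2$ for $n<n_1$. By the Borel–Cantelli lemma, almost surely, for all large $k$, every $n\ge n_k$ is $k$-good. The second bound in (3) gives $A^0\subset\operatorname{InnLim}A^n(\varepsilon^n)$. Together with (i), this proves (ii). □

Any larger sequence that tends to zero also works in (ii). The tolerances may depend on the distribution of $X^1$, the constraints, and the penalties; no universal rate is asserted.

## 4 Applications

### 4.1 Dependent Samples

Independence enters only through the convergence $E^n[u]\to E[u]$ for a fixed integrable $u$. This convergence also holds for stationary ergodic sequences, by Birkhoff's theorem, and for pairwise independent identically distributed sequences, by Etemadi's theorem [4]. Theorem 3.3 therefore holds for such samples, with its other assumptions and its proof unchanged. The ergodic case is anticipated in [11] by way of [9].

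### 4.2 Step-Function Sieves

The proof uses (B1) or (B2) only to obtain $m>-\infty$ and the conclusion of Lemma 3.2. It does not use the closedness of $F^n$. This allows some sieves that (B2) excludes.

Let $F$ consist of all usc functions $f:S\to[0,\beta]$, where $0<\beta<\infty$. This set is closed and satisfies (A). Take grids of closed cubes covering $\mathbb R^d$, with diameters $\delta^n\to0$, and define

$$
(R^nf)(x):=\max\{f(y):y\in S,\ x\text{ and }y\text{ lie in a common cube of the }n\text{th grid}\}.
$$

**4.1 Proposition** (step-function sieves) *With this $F$, let the sample and penalties be as in Subsection 2.2. Suppose that $F^0\subset F$ is closed and contains some $f$ with $E[\log f]>-\infty$. Then the conclusions of Theorem 3.3 hold for $F^n:=\{R^nf:f\in F^0\}$.*

**Proof.** The hypograph of $R^nf$ is a locally finite union of closed sets, so $R^nf\in F$. It contains $\operatorname{hypo}f$ and lies within distance $\delta^n$ of it. Thus $d\!l(R^nf,f)\le\delta^n$ for all $f\in F^0$, and $F^n\to F^0$. Since $R^nf\ge f$, the conclusion of Lemma 3.2 holds with $g^n=R^nf$ and $v=\log f$. The proof of Theorem 3.3 now applies. □

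Here $F^0$ may contain discontinuous functions and functions that vanish on sets of positive probability. The step functions need not integrate to one.

## A Proofs

**Proof of Proposition 2.1:** Each $D_f$ is 1-Lipschitz and vanishes at the origin, so $d\!l_\rho\le\rho$. Since $d\!l_\rho$ is nondecreasing in $\rho$, we also have $e^{-\rho}d\!l_\rho\le d\!l$. These bounds and dominated convergence show that $f^n\to f$ if and only if $D_{f^n}\to D_f$ uniformly on bounded sets.

For (i), take any sequence $f^n$ in $F$. By the Arzelà–Ascoli theorem, along a subsequence, $D_{f^n}$ converges uniformly on bounded sets to a 1-Lipschitz function $D\ge0$. Like each $D_{f^n}$, the limit vanishes on $S\times(-\infty,0]$ and is nondecreasing in its last variable. Its closed zero set is therefore the hypograph of a usc function $f:S\to[0,\infty]$.

The Lipschitz property gives $D\le D_f$. Conversely, fix $z$ and let $z^n$ be a nearest point to $z$ in $\operatorname{hypo}f^n$. These points are bounded, and any cluster point $z'$ along the subsequence satisfies $D(z')=0$ and $\|z-z'\|=D(z)$. Thus $D_f\le D$. The subsequence therefore converges to $f$, which belongs to the closed set $F$.

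For (ii), let $t<\limsup f^n(x^n)$ be real. Then $D_{f^n}(x^n,t)=0$ for infinitely many $n$, so $D_f(x,t)=0$. Since $\operatorname{hypo}f$ is closed, $t\le f(x)$. □
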